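# Communication Complexity of Local Stochastic Gradient Methods from the Spectrum of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ nodes minimize a smooth convex function on $\mathbb R^d$, using $T$ stochastic gradients each and $R$ communication rounds. If only the variance $\sigma^2$ of the noise is bounded, a linear speedup is known to require about $(MT)^{1/4}$ rounds. We give a local method whose error is of order
$$B\sqrt{\frac{\sigma^2/M+\Lambda_{d\ln T/R}}{T}},$$
where $B$ bounds the initial distance to a minimizer and $\Lambda_k$ bounds the sum of the $k$ largest eigenvalues of the noise covariance. The covariance may be anisotropic and may change arbitrarily from point to point.

The bound holds in two settings. The first is Gaussian noise whose covariance is reported by the oracle, with $T$ above a polynomial threshold that does not depend on $d$. The second is unknown noise with bounded fourth moments, with a threshold that is also polynomial in $d$.

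In the first setting we prove a lower bound for all algorithms. For large $T$ it matches up to the factor $\ln T$ in the number of rounds, for every spectrum in which $\Lambda_{d/R}$ is not dominated by the first $\tilde O(T/R+R^2)$ eigenvalues. For example, if the eigenvalues decay as $i^{-a}$ with $0\le a<1$ and the dimension is high, a linear speedup takes $M^{1/(1-a)}$ rounds, up to that logarithm.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is smooth and convex and has a minimizer within distance $B$ of the starting point. Each of $M$ nodes can call the same stochastic gradient oracle $T$ times. With unlimited communication and large $T$, the best error is of order $\sigma B/\sqrt{MT}$. A method that attains this error has a *linear speedup*. We ask how many communication rounds this requires.

**Local SGD.** In local SGD the nodes run SGD separately and occasionally average their iterates. Khaled, Mishchenko and Richtárik [9] proved that $\tilde O(M)$ rounds suffice for strongly convex functions with a fixed condition number. For general convex functions their bound is $M^{3/2}T^{1/2}$. Woodworth, Bullins, Shamir and Srebro [14] later showed that, under a variance bound alone, every algorithm needs a number of rounds polynomial in $T$.

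**The shape of the noise.** These results describe the noise by one number, the trace of its covariance. The oracle in [14] concentrates that trace where the algorithm is about to make progress. Gradient noise may instead be spread over many directions, with uneven variances. We show that, up to a logarithm, $R$ rounds average the noise over all nodes in all but the noisiest $1/R$ fraction of the directions.

**The method.** In Algorithm 1 each node runs SGD on a variable $z^m$ and evaluates gradients at its running average $x^m$. A spring pulls $z^m$ toward a shared anchor $w$. The stiffness of the spring is proportional to the local noise covariance, with large eigenvalues capped. At a synchronization, the anchor receives the opposite of the average impulse that the springs have delivered. Each node sends one vector per round, and the iterates are averaged only at the end.

> **Algorithm 1** Local SGD with a noise-matched spring
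>
> **Input:** $x_0$, radius $B$, stepsize $\gamma$, cap $s$, temperature $\tau$, $R$ rounds of $H$ steps, $n=RH$.
>
> 1. Draw $w$ and $x_1^m,z_1^m$ for $m\in[M]$ independently from $\mathcal N(x_0,\frac{B^2}{d}I)$.
> 2. **for** $t=1,\dots,n$, on every node $m$ **do**
> 3. $\quad$ Obtain a stochastic gradient $g_t^m$ and a covariance estimate $\hat\Sigma_t^m$ at $x_t^m$.
> 4. $\quad F_t^m=\frac1{2H}\min\{\hat\Sigma_t^m/s,\ I\}$, with the minimum applied to the eigenvalues.
> 5. $\quad e_t^m=\nu_t^m-F_t^m(z_t^m-w)$, where $\nu_t^m\sim\mathcal N(0,\tau F_t^m)$.
> 6. $\quad z_{t+1}^m=z_t^m-\gamma g_t^m+e_t^m$ and $x_{t+1}^m=(t\,x_t^m+z_{t+1}^m)/(t+1)$.
> 7. $\quad$ If $H$ divides $t$ and $t<n$, synchronize: $w\leftarrow w-\frac1M\sum_{m=1}^M\sum_{i=t-H+1}^te_i^m$.
> 8. **end for**
>
> **Output:** $\hat x=\frac1M\sum_{m=1}^Mx_{n+1}^m$.

## 2 Contributions

Table 1 lists earlier bounds for convex objectives. The bound of [9] is tight for local SGD with a constant stepsize [7]. Accelerated variants [8, 15] improve it but remain subject to the lower bound of [14]. For strongly convex objectives, [13] removes the dependence on $T$ from the number of rounds, but not the dependence on the condition number.

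Dahan et al. [5] obtain $O(M)$ rounds for convex objectives with a stronger oracle. They assume smooth sample losses and differentiate the same sample at two points. We use each sample once and assume no regularity of the noise as a function of $x$. Marsden et al. [11] exploit isotropic noise in the sequential setting.

| Noise | Gradients per sample | Rounds | Reference |
|---|---|---|---|
| Bounded variance | 1 | $M^{3/2}T^{1/2}$ | Local SGD [7, 9] |
| Bounded variance | 1 | $(MT)^{1/4}$, optimal up to $\log M$ | Accelerated minibatch SGD [10, 14] |
| Smooth convex sample losses | 2 | $M$ | Local MixVR [5] |
| Unknown, bounded fourth moments, $T\ge\mathrm{poly}(d)$ | 1 | $R_*\ln T$ | **This work** |
| Gaussian, covariance reported | 1 | $R_*\ln T$, with a lower bound in high dimension | **This work** |

Table 1: Rounds sufficient for a linear speedup on smooth convex functions, for large $T$ and fixed $L,B,\sigma$. Here $R_*$ is the least $R$ with $\Lambda_{d/R}\le\sigma^2/M$.

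Algorithm 1 combines three known devices:

- gradients evaluated at a running average [4];
- an elastic link to a shared variable [16];
- friction matched to the gradient noise, as used for sampling in [2].

Its analysis adapts the comparison of forward and reversed paths from statistical physics [3]. Our lower bound builds on Nemirovski's function [12], the walls of Bubeck et al. [1], and the idea in [14] of letting the noise follow the algorithm's progress.

### 2.1 Setting and Contributions

**Assumption 1.** The function $f$ is convex and $L$-smooth and has a minimizer $x_*$. We write $f_*=f(x_*)$.

Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\sigma^2=\sum_i\lambda_i>0$. Let $\Lambda_k=\lambda_1+\dots+\lambda_k$, extended to real $k\ge0$ by linear interpolation and equal to $\sigma^2$ for $k\ge d$. This is a concave function of $k$.

**Assumption 2.** Each oracle call at $x$ uses fresh randomness and returns $g$ with mean $\nabla f(x)$ and covariance $\Sigma(x)$. For every $x$ and every integer $k$, the $k$ largest eigenvalues of $\Sigma(x)$ sum to at most $\Lambda_k$.

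**Assumption 3.** One of the following holds.

- **(G)** The vector $g$ is Gaussian, and the oracle also returns $\Sigma(x)$.
- **(F)** There is $\chi\ge1$ with $\mathbb E\|g-\nabla f(x)\|^4\le\chi^4\sigma^4$ for all $x$. The oracle returns only $g$.

For example, logistic regression with unit-norm features satisfies Assumption 2 and (F) with $\chi=2$, taking the $\lambda_i$ to be the eigenvalues of the second moment matrix of the features.

Our results are as follows.

1. For $T$ above a polynomial threshold, Algorithm 1 behaves as if the noise had variance $\sigma^2/M+\Lambda_{d\ln T/R}$ (Theorem 1). The threshold involves $d$ only in case (F).
2. Above a threshold of the same form, restarts give the corresponding strongly convex rate. The number of rounds does not depend on the condition number (Corollary 1).
3. In case (G), for large $T$ and spectra satisfying condition (6) below, no algorithm can achieve an effective variance of smaller order than $\sigma^2/M+\Lambda_{d/R}$ (Theorem 2).

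## 3 Convergence Theory

We write $\lesssim$ for inequalities that hold up to a universal constant, and $\|y\|_F^2=\langle y,Fy\rangle$ for a vector $y$ and a symmetric matrix $F$.

**Parameters.** In case (G), line 3 makes one oracle call and takes $\hat\Sigma=\Sigma(x)$. We set $b=1$ and $H=\lfloor T/R\rfloor$.

In case (F), we set $b=\lceil T^{1/3}\rceil$ and $H=\lfloor T/(3bR)\rfloor$, and line 3 makes $3b$ calls. The gradient is the mean of the first $b$ answers. The other answers form pairs $(g_i',g_i'')$, and
$$\hat\Sigma=\frac1{2b}\sum_{i=1}^b(g_i'-g_i'')(g_i'-g_i'')^\top.$$

In both cases,
$$k=\frac{d\ln T}{R},\qquad\bar\sigma^2=\frac{\sigma^2}{M}+\Lambda_k,\qquad s=\frac{\bar\sigma^2}{k},\qquad\gamma=\frac B{\bar\sigma}\sqrt{\frac bn},\qquad\tau=\frac{2\gamma^2sH}{b}=\frac{2B^2}{d\ln T}.\tag{2}$$

**The main inequality.** We drop the indices $t,m$ when they are clear. Let $w$ be the anchor in use during the current round. Let $\bar e$ be the sum of $\frac1M\sum_me_t^m$ over that whole round. Define
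$$\delta=-\gamma(g-\nabla f(x)),\qquad u=z-w,\qquad j=\delta+e,\qquad a=u+j+\bar e.$$
Let $P=\min\{I,\sqrt s\,\hat\Sigma^{-1/2}\}$, equal to the identity on the kernel of $\hat\Sigma$. Finally, put
$$G=F\ \text{ in case (G)},\qquad G=\frac1\tau\Big(\frac13P\delta\delta^\top P+\frac{2\gamma^2}{3b}P\Sigma(x)P\Big)\ \text{ in case (F)}.$$

The analysis in [9] pays for the distance between the local iterates. The next lemma replaces that step. It says that the springs remove almost all the energy injected by the part $P\delta$ of the noise. The shortfall over the entire run is only $\tau d$ times a logarithm.

**Lemma 1.** Suppose that Assumptions 1–3 hold. Let $D^2$ bound the mean squared distances from $x_*$ to $x_{n+1}^m$, to $z_{n+1}^m$, and to the anchor updated after round $R$. Then
$$J\overset{\text{def}}=\frac1M\sum_{m=1}^M\sum_{t=1}^n\Big(\langle a,P\delta\rangle-\frac12\|a\|_G^2+\langle u,e\rangle+\frac12\|u\|_F^2\Big)$$
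satisfies
$$\mathbb E[J]\le\frac32\,\tau d\,\ln\Big(1+\frac{(n+1)^2D^2}{B^2}\Big).\tag{3}$$

**Theorem 1.** There is a universal constant $c$ with the following property. Suppose that Assumptions 1–3 hold, let $B>0$, and let
$$T\ge\big(2MR(1+LB/\sigma)\big)^c\ \text{ in case (G)},\qquad T\ge\big(2d\chi MR(1+LB/\sigma)\big)^c\ \text{ in case (F)}.\tag{4}$$
Then Algorithm 1 with parameters (2) uses $R$ rounds and at most $T$ oracle calls per node, and
$$\mathbb E[f(\hat x)]-f_*\lesssim\Big(B+\frac{\|x_0-x_*\|^2}{B}\Big)\sqrt{\frac{\sigma^2/M+\Lambda_{d\ln T/R}}{T}}.\tag{5}$$

If $\|x_0-x_*\|\le B$ and $R\ge R_*\ln T$, this is a linear speedup. The smoothness constant appears only in the threshold (4).

**Corollary 1.** Suppose also that $f$ is $\mu$-strongly convex, that $\|x_0-x_*\|\le B$, and that (4) holds with a larger universal $c$. Then restarts of Algorithm 1, using $O(T)$ calls per node and $O(R\ln T)$ rounds, achieve
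$$\mathbb E[f(\hat x)]-f_*\lesssim\frac{\sigma^2/M+\Lambda_{d\ln T/R}}{\mu T}.$$

For the lower bound, an *algorithm* is any randomized procedure with $R\le T$ fixed synchronization times, the last after the $T$-th call. Each query may depend on shared randomness, on the node's own answers, and on all answers received by any node before the latest synchronization. The output may depend on everything. Computation and message sizes are unrestricted.

**Theorem 2.** There is a universal constant $c'$ with the following property. Let $L,B>0$ and $p=\lceil c'(T/R+R^2\ln(2dMT))\rceil$, and suppose that
$$\Lambda_{2p}\le\tfrac14\Lambda_{d/R}.\tag{6}$$
For every algorithm there are a function satisfying Assumption 1 with $\|x_0-x_*\|\le B$, and an oracle of type (G) whose covariance has eigenvalues $\lambda_1,\dots,\lambda_d$ at every point, such that
$$\mathbb E[f(\hat x)]-f_*\gtrsim\min\Bigg\{\frac{LB^2}{R^2},\ B\sqrt{\frac{\sigma^2/M+\Lambda_{d/R}}{T}}\Bigg\}.\tag{7}$$

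For $T\ge2R^4(\sigma/LB)^2$ the second term is the smaller one. By concavity, $\Lambda_{d\ln T/R}\le\Lambda_{d/R}\ln T$. So when (4) and (6) also hold, the two theorems determine the minimax error in case (G) within a factor $O(\sqrt{\ln T})$.

**Corollary 2.** Let $\lambda_i\propto i^{-a}$ with $0\le a<1$, and fix $M,L,B,\sigma$. In case (G), for $T$ large enough and then $d$ large enough, a linear speedup requires $\Omega(M^{1/(1-a)})$ rounds and is achieved with $O(M^{1/(1-a)}\ln T)$ rounds. The constants may depend on $a$.

Indeed, $\Lambda_k$ is of order $\sigma^2(k/d)^{1-a}$ for $1\le k\le d$. So (6) holds for large $d$, and $\Lambda_{d/R}=O(\sigma^2/M)$ exactly when $R=\Omega(M^{1/(1-a)})$.

## 4 Limitations

The lower bound needs $d\gtrsim T$, whereas case (F) needs $T\ge\mathrm{poly}(d)$. We therefore do not claim that (5) is optimal in case (F). The hard oracle also changes its eigenvectors with $x$, so the optimal rate for one fixed anisotropic covariance remains open. We have not optimized the thresholds (4), and we do not know whether the factor $\ln T$ is necessary. Each local step works with a $d\times d$ matrix, and we report no experiments.

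## References

[1] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of Highly Parallel Non-Smooth Convex Optimization. *arXiv:1906.10655*, 2019.

[2] T. Chen, E. Fox, and C. Guestrin. Stochastic Gradient Hamiltonian Monte Carlo. *ICML*, 2014.

[3] G. E. Crooks. Entropy Production Fluctuation Theorem and the Nonequilibrium Work Relation for Free Energy Differences. *Physical Review E*, 60, 1999.

[4] A. Cutkosky. Anytime Online-to-Batch, Optimism and Acceleration. *ICML*, 2019.

[5] T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy. Local MixVR: Breaking the Communication-Sample Dependence in Distributed Learning. *arXiv:2606.01128*, 2026.

[6] B. Delyon. Exponential Inequalities for Sums of Weakly Dependent Variables. *Electronic Journal of Probability*, 14, 2009.

[7] M. Glasgow, H. Yuan, and T. Ma. Sharp Bounds for Federated Averaging (Local SGD) and Continuous Perspective. *AISTATS*, 2022.

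[8] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding Outer Optimizers in Local SGD: Learning Rates, Momentum, and Acceleration. *arXiv:2509.10439*, 2025.

[9] A. Khaled, K. Mishchenko, and P. Richtárik. Better Communication Complexity for Local SGD. Preprint, 2019.

[10] G. Lan. An Optimal Method for Stochastic Composite Optimization. *Mathematical Programming*, 133, 2012.

[11] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic Noise in Stochastic and Quantum Convex Optimization. *arXiv:2510.20745*, 2025.

[12] A. Nemirovski. On Parallel Complexity of Nonsmooth Convex Optimization. *Journal of Complexity*, 10, 1994.

[13] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis. Communication-Efficient SGD: From Local SGD to One-Shot Averaging. *arXiv:2106.04759*, 2021.

[14] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The Min-Max Complexity of Distributed Stochastic Convex Optimization with Intermittent Communication. *arXiv:2102.01583*, 2021.

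[15] H. Yuan and T. Ma. Federated Accelerated Stochastic Gradient Descent. *arXiv:2006.08950*, 2020.

[16] S. Zhang, A. Choromanska, and Y. LeCun. Deep Learning with Elastic Averaging SGD. *NeurIPS*, 2015.

# Supplementary Material

## A Basic Facts and Notation

Let $\mathsf S_r[\cdot]$ denote the average over nodes of the sum over the steps of round $r$, and let $\mathsf S=\sum_r\mathsf S_r$. Thus $\bar e=\mathsf S_r[e]$ in round $r$.

Define a virtual anchor by letting $w_1$ be the initial anchor and setting $w_{t+1}=w_t-\frac1M\sum_me_t^m$. It equals $w$ at the start of a round and $w-\bar e$ at the end.

For a random scalar or vector $Y$, write $|Y|_q=(\mathbb E\|Y\|^q)^{1/q}$. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. In case (G) set $\chi=2$. Put
$$A_0=\|x_0-x_*\|^2+\chi^2MB^2.$$

The definitions give
$$F=\frac{P\hat\Sigma P}{2sH},\qquad0\preceq F\preceq\frac I{2H},\qquad\tau F=\frac{\gamma^2}{b}P\hat\Sigma P,\qquad\frac{n\gamma^2}{b}=\frac{B^2}{\bar\sigma^2}\le\frac{MB^2}{\sigma^2}.\tag{8}$$

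By Assumption 2, every eigenvalue of $\Sigma(x)$ after the first $\lfloor k\rfloor$ is at most $\Lambda_k/k\le s$. Hence
$$\operatorname{tr}(\Sigma(x)-sI)_+\le\Lambda_k\le\bar\sigma^2.\tag{9}$$

Given the past, $\delta$ is centered with covariance $\gamma^2\Sigma(x)/b$ and is independent of $(\hat\Sigma,\nu)$. Also $\mathbb E[\hat\Sigma]=\Sigma(x)$. The usual moment bounds for independent sums give, conditionally on the past,
$$|\delta|_4^2+|\nu|_4^2\lesssim\frac{\chi^2\gamma^2\sigma^2}{b}\le\frac{A_0}{n},\qquad\mathbb E\|\hat\Sigma-\Sigma(x)\|_{\rm HS}^2\le\frac{4\chi^4\sigma^4}{b}.\tag{10}$$
Since $\nabla f$ is Lipschitz and $F$ is bounded, all iterates have finite fourth moments.

**Proposition 1** (Delyon [6]). If $Y$ is a centered, square-integrable real random variable, then
$$\mathbb E\exp\big(Y-Y^2/6-\mathbb E[Y^2]/3\big)\le1.$$

*Proof.* The function $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at zero, and its derivative is $y^3/(9+9y+3y^2)$. It is therefore nonnegative. Hence $\mathbb E\,e^{Y-Y^2/6}\le1+\mathbb E[Y^2]/3\le e^{\mathbb E[Y^2]/3}$. ∎

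## B Proof of Lemma 1

*Proof.* Let $X_t^m=t\,x_t^m$, and consider the state
$$Z_t=\big((X_t^m,z_t^m)_{m\in[M]},\,w_t\big)\in\mathbb R^{(2M+1)d}.$$
Given the marks $\omega_t=(\hat\Sigma_t^m,\delta_t^m,e_t^m)_{m\in[M]}$, the state evolves by
$$z_{t+1}^m=z_t^m-\gamma\nabla f(X_t^m/t)+\delta_t^m+e_t^m,\qquad X_{t+1}^m=X_t^m+z_{t+1}^m,\qquad w_{t+1}=w_t-\frac1M\sum_me_t^m.$$

**A reference measure.** Let $Q_t(d\omega\mid X_t)$ be the law of the marks when the spring force is omitted, so that $e\sim\mathcal N(0,\tau F)$. This law depends on the state only through $X_t$. Define a $\sigma$-finite measure on paths by
$$\mathbb L=dZ_1\prod_{t=1}^nQ_t(d\omega_t\mid X_t),$$
where $dZ_1$ is Lebesgue measure.

For fixed $(X_t,\omega_t)$, the map $(z_t,w_t)\mapsto(z_{t+1},w_{t+1})$ is a translation. The map $(X_t,z_{t+1})\mapsto(X_{t+1},z_{t+1})$ is a shear. Both preserve Lebesgue measure. Applying these changes of variables for $t=1,\dots,n$ gives
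$$\mathbb L=dZ_{n+1}\prod_{t=n}^{1}Q_t(d\omega_t\mid X_{t+1}-z_{t+1}).\tag{11}$$
In this representation the path is generated backward. The marks $\omega_t$ are drawn given $Z_{t+1}$, and they determine $Z_t$.

**The forward density.** The algorithm draws $e$ from $\mathcal N(-Fu,\tau F)$. Its path law therefore has density
$$\rho(Z_1)\prod_{t,m}\exp\Big(-\frac1\tau\Big(\langle u,e\rangle+\frac12\|u\|_F^2\Big)\Big)\tag{12}$$
with respect to $\mathbb L$, where $\rho$ is the Gaussian density of $Z_1$. This remains valid for singular $F$, because $Fu$ lies in the range of $F$.

**A backward weight.** Define
$$W_t=\prod_m\exp\Big(\frac1\tau\Big(\langle a,P\delta\rangle-\frac12\|a\|_G^2\Big)\Big).$$
We have
$$a_t^m=z_{t+1}^m+\gamma\nabla f(x_t^m)-(w-\bar e).$$
Here $x_t^m=(X_{t+1}^m-z_{t+1}^m)/t$, and $w-\bar e$ is the virtual anchor at the end of the round. Thus $a_t^m$ is a function of $Z_{t+1},\dots,Z_{n+1}$. In (11) it is fixed before $\omega_t$ is drawn.

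For fixed vectors $a_t^m$ we have $\int W_t\,dQ_t\le1$. In case (G) this is the Gaussian moment generating function, because $P\delta$ has covariance $\tau F$. In case (F), condition on $\hat\Sigma$ and apply Proposition 1 to $Y=\langle a,P\delta\rangle/\tau$ on each node.

Integrating out $\omega_1,\dots,\omega_n$ in this order in (11) gives
$$\int\varphi(Z_{n+1})\prod_tW_t\,d\mathbb L\le1$$
for every probability density $\varphi$.

**Comparison.** By (12), the last inequality says that
$$\mathbb E\Big[e^{MJ/\tau}\,\frac{\varphi(Z_{n+1})}{\rho(Z_1)}\Big]\le1.$$
The variable $J$ is integrable, so Jensen's inequality yields
$$\mathbb E[J]\le\frac\tau M\,\mathbb E\big[\ln\rho(Z_1)-\ln\varphi(Z_{n+1})\big].$$

Choose $\varphi$ Gaussian, centered at $X^m=(n+1)x_*$ and $z^m=w=x_*$, with variance $(B^2+(n+1)^2D^2)/d$ in every coordinate. The expectation on the right is then at most
$$\frac{(2M+1)d}{2}\ln\Big(1+\frac{(n+1)^2D^2}{B^2}\Big).$$
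This proves (3). ∎

## C Two More Lemmas

Define the energy and the discretization error by
$$\mathcal E_t=\frac1M\sum_m\Big(\gamma t\,(f(x_t^m)-f_*)+\frac12\|z_t^m-x_*\|^2\Big)+\frac12\|w_t-x_*\|^2,\qquad\varepsilon_t^m=\frac{\gamma L\|z_{t+1}^m-x_t^m\|^2}{2(t+1)}.$$

**Lemma 2.** The increase of $\mathcal E$ over round $r$ is at most
$$\mathsf S_r\Big[\langle j,u\rangle+\frac12\|j\|^2+\langle\delta,w-x_*\rangle+\varepsilon\Big]+\frac12\|\mathsf S_r[e]\|^2.\tag{13}$$
The same holds for any initial part of the round, with the sums restricted to that part.

*Proof.* Fix a node. Smoothness and the inequality $f(x_t)-f_*\le\langle\nabla f(x_t),x_t-x_*\rangle$ give
$$\gamma(t+1)(f(x_{t+1})-f_*)\le\gamma t(f(x_t)-f_*)+\gamma\langle\nabla f(x_t),z_{t+1}-x_*\rangle+\varepsilon_t.$$
Since $z_{t+1}+\gamma\nabla f(x_t)=z_t+j$,
$$\frac12\|z_{t+1}-x_*\|^2+\gamma\langle\nabla f(x_t),z_{t+1}-x_*\rangle\le\frac12\|z_t+j-x_*\|^2.$$
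So the node's energy increases by at most
$$\langle j,u\rangle+\langle\delta+e,w-x_*\rangle+\frac12\|j\|^2+\varepsilon_t.$$
The anchor's energy changes by $-\langle\mathsf S_r[e],w-x_*\rangle+\frac12\|\mathsf S_r[e]\|^2$. Adding these gives (13). ∎

**Lemma 3.** Under (4), $\max_t|\mathcal E_t|_2\lesssim A_0$. Consequently, Lemma 1 applies with $D^2\lesssim MA_0$, and
$$|u|_4^2+|\bar e|_4^2\lesssim MA_0,\qquad|j|_4^2\lesssim\frac{MA_0}{H},\qquad\mathbb E\,\mathsf S[\varepsilon]\lesssim\gamma LA_0\ln T.\tag{14}$$

*Proof.* By (8) and Cauchy–Schwarz,
$$\|Fu\|^2\le\tfrac12\|u\|_F^2,\qquad\|\mathsf S_r[Fu]\|^2\le\tfrac12\mathsf S_r[\|u\|_F^2].$$
Substitute $e=\nu-Fu$ into (13). The term $-\|u\|_F^2$ in $\langle j,u\rangle$ absorbs both quantities above, so (13) is at most
$$\mathsf S_r\big[\langle\delta,z-x_*\rangle+\langle\nu,u\rangle\big]+\mathsf S_r\big[\|\delta+\nu\|^2\big]+\|\mathsf S_r[\nu]\|^2+\mathsf S_r[\varepsilon].$$

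Let $A=\max_t|\mathcal E_t|_2$, which is finite. Sum this bound up to any time $t$ and take $L^2$ norms.

- The first terms form a martingale, whose norm is $O(\sqrt{AA_0})$ by (10).
- The second terms contribute $O(A_0)$ by (10).
- Burkholder's inequality gives $|\mathsf S_r[\nu]|_4^2\lesssim HA_0/n$, so the third terms also contribute $O(A_0)$.
- Each $x_t^m$ is the average of $x_1^m,z_2^m,\dots,z_t^m$. The last terms therefore contribute $O(\gamma L(A+A_0)\ln T)$.

In both cases of Assumption 3, $\gamma L\lesssim(LB/\sigma)\sqrt M\,T^{-1/6}$. So (4) makes $\gamma L\ln T$ smaller than any prescribed universal constant. In particular $|\mathcal E_1|_2\lesssim A_0$, and
$$A\lesssim A_0+\sqrt{AA_0}+\gamma L(A+A_0)\ln T.$$
This implies $A\lesssim A_0$. The remaining claims follow from the definition of $\mathcal E$, (8) and (10). ∎

## D Proof of Theorem 1

*Proof.* We subtract $J$ from the increase of the energy. Define the remainder
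$$\mathcal R_r=\frac12\mathsf S_r\big[\|u+\bar e+j\|_G^2-\|u+\bar e\|_F^2\big].$$
The contribution of round $r$ to $J$ is
$$J_r=\mathsf S_r\big[\langle u,P\delta+e\rangle+\langle j,P\delta\rangle\big]+\langle\bar e,\mathsf S_r[P\delta]\rangle-\langle\bar e,\mathsf S_r[Fu]\rangle-\frac12\|\bar e\|^2_{\mathsf S_r[F]}-\mathcal R_r.$$
We have $\mathsf S_r[Fu]=\mathsf S_r[\nu]-\bar e$ and $\mathsf S_r[F]\preceq I/2$. Hence
$$J_r\ge\mathsf S_r\big[\langle u,P\delta+e\rangle+\langle j,P\delta\rangle\big]-\langle\bar e,\mathsf S_r[\nu-P\delta]\rangle+\frac34\|\bar e\|^2-\mathcal R_r.$$

Subtract this from (13), use $\langle\bar e,y\rangle-\frac14\|\bar e\|^2\le\|y\|^2$, and sum over the rounds. The terms $\langle u,(I-P)\delta\rangle$ and $\langle\delta,w-x_*\rangle$ have mean zero. We obtain
$$\mathbb E\,\mathcal E_{n+1}\le\mathbb E\Big[\mathcal E_1+J+\sum_r\|\mathsf S_r[\nu-P\delta]\|^2+\mathsf S\big[\tfrac12\|j\|^2-\langle j,P\delta\rangle\big]+\sum_r\mathcal R_r+\mathsf S[\varepsilon]\Big].\tag{15}$$

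Let $B_1^2=B^2+\|x_0-x_*\|^2$, so that $A_0\le\chi^2MB_1^2$. We show that every term of (15) is $O(B_1^2)$.

**Initial energy, reversal and discretization.** Since $\gamma L\le1$, we have $\mathbb E\,\mathcal E_1\lesssim B_1^2$. Lemmas 1 and 3, together with $\tau d=2B^2/\ln T$, give
$$\mathbb E[J]\lesssim\frac{B^2}{\ln T}\Big(\ln T+\ln\frac{B_1^2}{B^2}\Big)\lesssim B_1^2.$$
By (14) and (4), $\mathbb E\,\mathsf S[\varepsilon]\lesssim B_1^2$.

**Noise averaged over the nodes.** The vectors $\nu-P\delta$ are uncorrelated across nodes and steps. Each has second moment at most $2\gamma^2\sigma^2/b$. Thus
$$\sum_r\mathbb E\|\mathsf S_r[\nu-P\delta]\|^2\le\frac{2n\gamma^2\sigma^2}{bM}\le2B^2.$$

**Noise above the cap.** Write $\Sigma=\Sigma(x)$. Given the past and $\hat\Sigma$, the mean of $\|j\|^2-2\langle j,P\delta\rangle$ is
$$\frac{\gamma^2}{b}\Big(\operatorname{tr}((I-2P)\Sigma)+\operatorname{tr}(P^2\hat\Sigma)\Big)+\|Fu\|^2.$$
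The expression in parentheses equals
$$\operatorname{tr}((I-P)^2\hat\Sigma)+\operatorname{tr}((I-2P)(\Sigma-\hat\Sigma)).$$
Since $(\sqrt y-\sqrt s)_+^2\le(y-s)_+$, inequality (9) gives
$$\operatorname{tr}((I-P)^2\hat\Sigma)\le\operatorname{tr}(\hat\Sigma-sI)_+\le\bar\sigma^2+\|\hat\Sigma-\Sigma\|_{\rm tr}.$$
The other trace is at most $\|\hat\Sigma-\Sigma\|_{\rm tr}$, because $\|I-2P\|\le1$. By (8), (10) and (14), the total contribution to (15) is at most
$$\frac{B^2}{2}+O\Big(\frac{RMA_0}{H}\Big)+O\Big(\chi^2MB^2\sqrt{\frac db}\Big).$$
The last term is absent in case (G). By (4), the sum is $O(B_1^2)$.

**The remainder.** Put $\theta=1$ in case (G). In case (F), put $\theta=\chi^2\sigma^2/s\le\chi^2Md\ln T$. In both cases $\big|\,\|G\|\,\big|_2\lesssim\theta/H$. Hölder's inequality and (14) give
$$\mathbb E\,\mathsf S\big[\|u+\bar e+j\|_G^2-\|u+\bar e\|_G^2\big]\lesssim\frac{R\theta MA_0}{\sqrt H}.$$
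In case (G) we have $G=F$, so this covers the whole remainder.

In case (F), let $\bar G=P\Sigma P/(2sH)$ be the mean of $G$ given the past and $\hat\Sigma$. By (10), $\big|\,\|\bar G-F\|\,\big|_2\lesssim\theta/(H\sqrt b)$. Therefore
$$\mathbb E\,\mathsf S\big[\|u+\bar e\|_{\bar G}^2-\|u+\bar e\|_F^2\big]\lesssim\frac{R\theta MA_0}{\sqrt b}.$$

It remains to treat $\Delta=G-\bar G$. These matrices are martingale differences, and conditionally $\mathbb E\|\Delta\|_{\rm HS}^2\lesssim\theta^2/H^2$. Expand
$$\mathsf S_r\big[\|u+\bar e\|_\Delta^2\big]=\mathsf S_r[\langle u,\Delta u\rangle]+2\langle\bar e,\mathsf S_r[\Delta u]\rangle+\langle\bar e,\mathsf S_r[\Delta]\,\bar e\rangle.$$
The first term has mean zero. Orthogonality of martingale differences gives
$$|\mathsf S_r[\Delta u]|_2\lesssim\theta\sqrt{\frac{MA_0}{H}},\qquad\big|\,\|\mathsf S_r[\Delta]\|_{\rm HS}\big|_2\lesssim\frac{\theta}{\sqrt H}.$$
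By Hölder's inequality, the other two terms have mean $O(\theta MA_0/\sqrt H)$ in each round.

In case (G), $H\gtrsim T/R$. In case (F), $b\ge T^{1/3}$ and $H\gtrsim T^{2/3}/R$. So (4) implies $\sum_r\mathbb E\,\mathcal R_r\lesssim B_1^2$.

**Conclusion.** We have shown that $\mathbb E\,\mathcal E_{n+1}\lesssim B_1^2$. By convexity and $nb\gtrsim T$,
$$\mathbb E[f(\hat x)]-f_*\le\frac{\mathbb E\,\mathcal E_{n+1}}{\gamma(n+1)}\lesssim\frac{B_1^2\,\bar\sigma}{B\sqrt{nb}}\lesssim\frac{B_1^2}{B}\cdot\frac{\bar\sigma}{\sqrt T}.\qquad∎$$

*Proof of Corollary 1.* Let $D_i=c_1\,2^i\bar\sigma/(\mu\sqrt T)$, where $c_1$ is a large universal constant. Let $I\ge0$ be the least index with $D_I\ge B$. Since $\mu\le L$, condition (4) gives $I\lesssim\ln T$.

For $i=I,\dots,0$, run Algorithm 1 from the previous output, with radius $\min\{B,D_i\}$, $R$ rounds, and $\lceil T/(i+1)^2\rceil$ calls per node. With the larger constant in (4), Theorem 1 applies to every stage.

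Suppose that the mean squared distance to $x_*$ at the start of stage $i$ is at most the square of its radius. Then the expected error after that stage is
$$O\big(D_i\bar\sigma(i+1)/\sqrt T\big)\le\mu D_i^2/8.$$
By strong convexity, the new mean squared distance is at most $D_i^2/4=D_{i-1}^2$, so the induction continues. The final error is at most $\mu D_0^2/8\lesssim\bar\sigma^2/(\mu T)$. The stages use $O(T)$ calls and $(I+1)R$ rounds in total. ∎

## E Proof of Theorem 2

We may take $x_0=0$. We first limit what one node can learn about a random direction.

**Lemma 4.** Let $v$ be uniform on the unit sphere of $\mathbb R^p$, with $p\ge8K$. In each of $K$ adaptive steps, an observer chooses $y_t$ and sees $\langle v,y_t\rangle$. It then chooses $|\beta_t|\le\beta$ and sees $\beta_tv+\mathcal N(0,\lambda I)$. If $K\beta^2\le p\lambda/16$, then
$$\mathbb P\big(|\langle v,y_t\rangle|>\|y_t\|/\sqrt2\ \text{ for some }t\big)\le e^{-p/32}.$$

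*Proof.* Let $\mathbb P_0$ be the law obtained by omitting $\beta_tv$ from the noisy observations. Orthonormalize the queries as they arrive, adding an arbitrary new direction when a query lies in the previous span. Under $\mathbb P_0$, rotation invariance shows that the $K$ resulting coordinates of $v$ have the law of its first $K$ coordinates.

The event in the lemma forces their squares to sum to more than $1/2$. With independent chi-squared variables $Q_K$ and $Q_{p-K}$ of the indicated degrees of freedom, its probability under $\mathbb P_0$ is therefore at most
$$\mathbb P(Q_K>Q_{p-K})\le\mathbb E\,e^{(Q_K-Q_{p-K})/4}=3^{K/2}(2/3)^{p/2}\le e^{-p/8}.$$
The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment at most $e^{K\beta^2/\lambda}\le e^{p/16}$ under $\mathbb P_0$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 2.* It suffices to treat the terms $\sigma^2/M$ and $\Lambda_{d/R}$ separately.

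**The statistical term.** Take constant covariance $\operatorname{diag}(\lambda_i)$ and $f(x)=\frac\mu2\|x-x_*\|^2$, where
$$(x_*)_i=\pm\frac{B\sqrt{\lambda_i}}{\sigma},\qquad\mu=\min\Big\{L,\frac{\sigma}{2B\sqrt{MT}}\Big\}.$$
Flipping one sign changes the law of all answers by at most $2MT\mu^2B^2/\sigma^2\le1/2$ in Kullback–Leibler divergence. Assouad's lemma gives an error $\gtrsim\mu B^2\gtrsim\min\{LB^2,\sigma B/\sqrt{MT}\}$.

**Blocks.** For the spectral term, let $K=\lceil T/R\rceil$ and $N=2R+1$, so that $NK\le6T$. Give the algorithm additional synchronizations at the multiples of $K$. After adding empty rounds, it has $N-1$ rounds of at most $K$ calls per node.

Let $q=\lfloor d/(Np)\rfloor$ and $\Lambda^\circ=p\sum_{l=1}^q\lambda_{2pl}$. Monotonicity of the eigenvalues, concavity of $\Lambda$, and (6) give
$$\Lambda^\circ\ge\tfrac12\big(\Lambda_{2p(q+1)}-\Lambda_{2p}\big)\ge\tfrac12\big(\Lambda_{d/(2R)}-\Lambda_{2p}\big)\ge\tfrac18\Lambda_{d/R}.$$

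Split the first $Npq$ coordinates into blocks $x_1,\dots,x_N$, each made of $q$ parts of dimension $p$. The function will ignore any other coordinates. In block $i$, define the unit vector
$$u_i=(\alpha_lv_{i,l})_{l\le q},\qquad\alpha_l^2=p\lambda_{2pl}/\Lambda^\circ,$$
where the $v_{i,l}$ are independent uniform unit vectors in $\mathbb R^p$.

**The function.** Set
$$\vartheta=\frac1{8N},\qquad\rho=\frac B{\sqrt N},\qquad\eta=\frac\rho{4N},\qquad h=\min\Big\{\frac{L\eta}{4},\ \frac1{12}\sqrt{\frac{\Lambda^\circ}{K}}\Big\}.$$
Define
$$W_i(y)=\max\{\langle v,y\rangle:\|v\|\le1,\ |\langle v,u_i\rangle|\le\vartheta\},\qquad\psi_i(y)=W_i(y)-\langle u_i,y\rangle.$$
The function $\psi_i$ is 2-Lipschitz. Since $W_i(y)\ge\|y-\langle u_i,y\rangle u_i\|$,
$$\psi_i(y)\ge0\quad\text{whenever}\quad|\langle u_i,y\rangle|\le\|y\|/\sqrt2.\tag{16}$$

Let $\phi_0=-3\rho/4$, and for $r\in[N]$ let
$$\phi_r(x)=\psi_r(x_r)+2\sum_{i>r}W_i(x_i)-r\eta.$$
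Put $\Phi=h\max_{0\le r\le N}\phi_r$, and take its Moreau envelope
$$f(x)=\min_y\Big\{\Phi(y)+\frac L2\|x-y\|^2\Big\}.$$
This function is convex and $L$-smooth, with $\nabla f(x)=L(x-y)$ at the minimizing point $y$. Every block of a subgradient of $\Phi$ has norm at most $2h$. Hence
$$\|y_i-x_i\|\le2h/L\le\eta/2\quad\text{for every }i.\tag{17}$$

At $x_*=(\rho u_i)_i$, we have $\phi_r(x_*)\le-\rho+2N\vartheta\rho=-3\rho/4$ for $r\ge1$. So $x_*$ minimizes $f$, with $\|x_*\|=B$ and $f_*=-3h\rho/4$.

If $|\langle u_N,x_N\rangle|\le\|x_N\|/\sqrt2$, then (16) and (17) give $f(x)\ge h\phi_N(y)\ge-h(N+1)\eta\ge-h\rho/2$. For such points,
$$f(x)-f_*\ge h\rho/4.\tag{18}$$

**Locality.** Call $x$ *$r$-good* if
$$|\langle u_r,x_r\rangle|\le\|x_r\|/\sqrt2\qquad\text{and}\qquad|\langle u_i,x_i\rangle|\le\vartheta\|x_i\|\ \text{ for all }i>r.$$
Obtain $\Phi^r$ from $\Phi$ by keeping only $\phi_0,\dots,\phi_r$ and replacing $W_i$ by the Euclidean norm for $i>r$. Its Moreau envelope $f^r$ depends only on $u_1,\dots,u_r$. We claim that
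$$\nabla f(x)=\nabla f^r(x)\quad\text{for every }r\text{-good }x.\tag{19}$$

To prove this, let $\bar x_i=x_i/\|x_i\|$, with $\bar x_i=0$ if $x_i=0$. Define $\Phi^-$ like $\Phi^r$, but replace $W_i(y_i)$ by $\langle\bar x_i,y_i\rangle_+$ for $i>r$. Since $x$ is $r$-good, $\Phi^-\le\min\{\Phi,\Phi^r\}$.

Let $y$ minimize $\Phi^-(y)+\frac L2\|x-y\|^2$. It also satisfies (17). For $i>r$, projecting $y_i$ onto the ray through $x_i$ leaves $\Phi^-$ unchanged and does not increase the distance to $x$. By uniqueness, $y_i$ lies on that ray. Therefore
$$W_i(y_i)=\|y_i\|=\langle\bar x_i,y_i\rangle_+.$$
For $i>r$, the bound $\psi_i(y_i)\le2\|y_i\|$ together with (16) and (17) gives
$$\phi_r(y)-\phi_i(y)\ge\psi_r(y_r)+\eta\ge0.$$
Thus $\Phi^-(y)=\Phi^r(y)=\Phi(y)$. So $y$ is the proximal point for all three functions, which proves (19).

**The oracle.** Let $\pi(x)$ be the largest $i$ with $|\langle u_i,x_i\rangle|>\vartheta\|x_i\|$, or $0$ if there is none. For $0\le i\le N$, fix a diagonal matrix $\Sigma_i$ with eigenvalues $\lambda_1,\dots,\lambda_d$ whose entries on part $l$ of blocks $i$ and $i+1$ are at least $\lambda_{2pl}$, whenever those blocks exist. This is possible by assigning the $l$-th group of $2p$ eigenvalues to those two parts.

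At $x$, the oracle returns $\Sigma_{\pi(x)}$ and $\nabla f(x)+\mathcal N(0,\Sigma_{\pi(x)})$.

**A simulated run.** In round $r$, define $\pi_r(x)$ like $\pi(x)$, using only the indices $i\le r$. Answer each query with covariance $\Sigma_{\pi_r(x)}$. Use the mean $\nabla f^r(x)$ if $\pi_r(x)\ge r-1$, and the mean $\nabla f^{r-1}(x)$ otherwise.

For an $r$-good query this is the true answer. Indeed, $\pi_r(x)=\pi(x)$, and if $\pi(x)\le r-2$ then $x$ is also $(r-1)$-good, so (19) applies in both cases. We couple the two runs using the same random draws and show that, with probability at least $1/2$, every simulated query is good.

*Later blocks.* Simulated queries in round $r$ are independent of $u_i$ for $i>r$. The simulated output is independent of $u_N$. For fixed $y$, the variable $\langle u_i,y\rangle$ is sub-Gaussian with variance proxy at most $\|y\|^2/p$. So the probability that any of these correlations exceeds $\vartheta$ is at most
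$$2(MT+1)N\,e^{-p\vartheta^2/2}.$$

*The current block.* Condition on the algorithm's randomness, the earlier rounds, and $u_1,\dots,u_{r-1}$. The law of $u_r$ is unchanged.

The function $f^r$ is invariant under applying the same orthogonal map to $x_r$ and $u_r$. Consequently, the blocks of $\nabla f^r(x)$ other than $r$ are determined by $x$ and $\langle u_r,x_r\rangle$. Block $r$ has the form $\beta'x_r+\beta u_r^\perp$, where $u_r^\perp$ is the component of $u_r$ orthogonal to $x_r$. The coefficients $\beta,\beta'$ are determined by the same data. This block has norm at most $2h$. As long as $|\langle u_r,x_r\rangle|\le\|x_r\|/\sqrt2$, it follows that $\beta^2\le8h^2$.

Fix a node and a part $l$ with $\alpha_l>0$, and reveal all other parts of $u_r$. Until its first query violating the last inequality, the node can be simulated by the observer of Lemma 4 with $v=v_{r,l}$:

- The exact inner product determines $\langle u_r,x_r\rangle$, and hence $\pi_r(x)$, $\beta$ and $\beta'$.
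- If $\pi_r(x)\le r-2$, the answer has no further dependence on $v$.
- Otherwise, the remaining signal is $\beta\alpha_lv$, and every coordinate of that part has noise variance at least $\lambda_{2pl}$.

The hypotheses of Lemma 4 hold because $p\ge8K$ and $8Kh^2\alpha_l^2\le p\lambda_{2pl}/18$. By Cauchy–Schwarz, a query whose correlation with $u_r$ exceeds $1/\sqrt2$ has such a correlation in one of the parts with $\alpha_l>0$. Over all nodes, rounds and parts, the probability of this is at most $MNq\,e^{-p/32}$.

**Conclusion.** For a large enough $c'$, the two failure probabilities sum to at most $1/2$. Outside the failure event the two runs coincide, and the output satisfies (18). Averaging over the $u_i$, some fixed instance has expected error at least
$$\frac{h\rho}{8}\gtrsim\min\Big\{\frac{LB^2}{N^2},\ B\sqrt{\frac{\Lambda^\circ}{NK}}\Big\}\gtrsim\min\Big\{\frac{LB^2}{R^2},\ B\sqrt{\frac{\Lambda_{d/R}}{T}}\Big\}.$$
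Together with the statistical term, this proves (7). ∎
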